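# Optimal partitions for generalized mean field inference on weakly coupled dense random graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Xing, Jordan and Russell recommend choosing the clusters of a generalized mean field (GMF) approximation by a weighted minimum cut. We determine how far this choice can be improved on large dense random Ising models with weak couplings and no singleton potentials. We score an equipartition by how much it lowers the KL error relative to a random one. For couplings of mixed sign, the best score is asymptotically the ground state energy of an explicit spin glass, and each standard cut strategy, solved exactly, attains a fraction of it that we identify. For uniformly distributed mixed couplings and edge density 0.3 or 0.5, weighted MinCut attains between 93% and 97%. For repulsive couplings the recommendation can be reversed. When all edges have the same weight and the number of clusters is fixed, there is a sharp threshold beyond which MaxCut is asymptotically the best equipartition and MinCut the worst.

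## 1 Introduction

How much better than a minimum cut can a choice of clusters be? The GMF algorithm approximates a graphical model by a product of distributions on disjoint clusters. Xing et al. (2004) bounded its KL error by a multiple of the weight of the cut. They then tested six strategies on random graphs: minimum and maximum cuts, each with unit, coupling-strength and inverse-strength affinities. Weighted MinCut came first. They asked about better surrogates for the error, and whether maximum cuts might succeed when the couplings are uniformly small, as earlier experiments had hinted (Xing et al., 2003).

Later work has greatly sharpened the error bounds for naive mean field (Jain et al., 2018; Eldan, 2020) and has studied optimization within a fixed structured family (Bouchard-Côté and Jordan, 2009). These results do not compare partitions. On a dense random graph the comparison is delicate, since all equipartitions cut nearly the same weight. One needs the error to second order, simultaneously for exponentially many partitions.

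The closest results come from spin glass theory. Dembo et al. (2017) expressed the second-order term of the extremal bisections of a random graph as a ground state energy. Aizenman et al. (1987) found the fluctuations of a single high-temperature free energy. The problem here combines the two, because we must maximize a sum of free energies over all equipartitions.

We solve it for weakly coupled models without singleton potentials. For mixed couplings we treat every cluster size much larger than $\log n$. For attractive and repulsive couplings we treat a fixed number of clusters. In both cases we get a matching lower bound on the error of every equipartition, however it is computed, and the exact asymptotic performance of the six strategies. We know of no earlier result of either kind.

## 2 The error of a partition

Let $V=\{1,\dots,n\}$, and let $\theta$ be a symmetric matrix with zero diagonal. For a pair $e=\{i,j\}$ write $x_e=x_ix_j$. For $S\subseteq V$, let $\theta_S$ be the principal submatrix, and define the model $p_S$ and its free energy $F_S$ by

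$$p_S(x)=2^{-|S|}\exp\Big\{\sum_{e\subseteq S}\theta_ex_e-F_S\Big\},\qquad x\in\{\pm1\}^S .$$

The target is $p=p_V$. An *equipartition* $\mathcal C=(C_1,\dots,C_k)$ has $k\ge2$ clusters of size $m=n/k$. Its *error* and *advantage* are

$$\mathrm{Err}(\mathcal C)=\min_{q=\prod_\alpha q_\alpha(x_{C_\alpha})}\mathrm{KL}(q\|p),\qquad \mathrm{Adv}(\mathcal C)=\overline{\mathrm{Err}}-\mathrm{Err}(\mathcal C),$$

where the bar denotes the average over equipartitions. The error is also the slack in the GMF lower bound on the log partition function.

Put $G_{\mathcal C}=\sum_\alpha F_{C_\alpha}$, and let $\theta_{\rm cut}$ retain only the couplings between clusters. For a product $q$ with mean $\mu$, direct substitution gives

$$\mathrm{KL}(q\|p)=F_V-G_{\mathcal C}+\sum_\alpha \mathrm{KL}(q_\alpha\|p_{C_\alpha})-\tfrac12\mu^t\theta_{\rm cut}\mu. \tag{1}$$

Our couplings are rescalings of i.i.d. variables $\xi_e$, with $\xi_e=0$ for an absent edge. An *affinity* is a function $a\ge0$ such that $a(\xi)$ is either bounded and nonconstant, or of infinite variance. MinCut and MaxCut are the equipartitions that exactly minimize and maximize the sum of $a(\xi_e)$ across clusters. The six strategies use $\mathbf 1\{\xi\neq0\}$, $|\xi|$ and $\mathbf 1\{\xi\ne0\}/|\xi|$. We write $\rho(a,\phi)$ for the correlation of $a(\xi)$ and $\phi(\xi)$, and set it to zero if $a(\xi)$ has infinite variance.

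A pair is *inside* $\mathcal C$ if one cluster contains it. With independent standard Gaussians $g_e$, let

$$D=\mathbb E\max_{\mathcal C}\sum_{e\text{ inside }\mathcal C}g_e .$$

This is of order $n\sqrt{m\log k}$ (Appendix A). All limits are as $n\to\infty$, and $o_P$ and $O_P$ refer to probability over the couplings.

## 3 Bounds on the best partition

### 3.1 Mixed couplings

Let $\theta_e=\beta\xi_e/\sqrt n$ and $\xi_e=\psi(g_e)$, where $\psi$ is odd, bounded and Lipschitz and $\mathbb E\xi^2=1$. Put $\nu=\mathrm{Var}(\xi^2)>0$, and define

$$B=\frac{\beta^2\sqrt\nu}{2n}D,\qquad f(r)=\sum_{\ell\ge2}f_\ell r^\ell=\frac{\nu\beta^4r^2}{8}+\sum_{\ell\ge3}\frac{(\beta^2r)^\ell}{2\ell}.$$

Using a new family of independent standard Gaussians, define a spin glass whose configurations are equipartitions:

$$Y_{\mathcal C}=\sum_{\ell\ge2}\sqrt{f_\ell/n^{\ell}}\sum_\alpha\ \sum_{i_1,\dots,i_\ell\in C_\alpha}\tilde g_{i_1\dots i_\ell}.$$

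Its covariance is $\sum_{\alpha,\alpha'}f(|C_\alpha\cap C'_{\alpha'}|/n)$. Let $\gamma=B^{-1}\mathbb E\max_{\mathcal C}Y_{\mathcal C}$.

Call a rule for choosing $\mathcal C$ *sign-blind* if it uses only the magnitudes $|\theta_e|$ and independent randomness.

**Theorem 1 (Optimal advantage for mixed couplings)**: *Fix $\psi$ and $0<\beta<1/4$. Let $k=k(n)\ge2$ satisfy $m/\log n\to\infty$.*

*(a) We have $\overline{\mathrm{Err}}=(1+o_P(1))\,\beta^2(1-1/k)n/4$ and*

$$\max_{\mathcal C}\mathrm{Adv}(\mathcal C)=(\gamma+o_P(1))B,\qquad 1+\frac{4\beta^2}{3\nu k}\le\gamma^2\le1+\frac{4\beta^2}{\nu(k-\beta^2)}. \tag{2}$$

*(b) Every sign-blind rule has advantage at most $(1+o_P(1))B$.*

*(c) Let the affinity $a$ depend only on $|\xi|$, and break ties without using signs. Then MinCut has advantage $(\rho(a,\xi^2)+o_P(1))B$, and MaxCut has advantage $(-\rho(a,\xi^2)+o_P(1))B$.*

The proof is in Appendix B. MinCut with squared couplings is thus asymptotically the best sign-blind rule. For fixed $k$ it is not optimal, and the factor $\gamma$ that it loses is arbitrarily large when $|\xi|$ is nearly constant.

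As in Aizenman et al. (1987), the quadratic term of $f$ accounts for single edges and the term of degree $\ell\ge3$ for cycles of length $\ell$. The signs of the cycles are what a sign-blind rule cannot exploit.

### 3.2 Attractive and repulsive couplings

When the couplings have nonzero mean, the weak-coupling scale is $1/n$. Here the optimal partition is asymptotically a minimum cut, with weights that depend on the mean and on $k$. Absent edges also receive a weight.

**Theorem 2 (Optimal weights for biased couplings)**: *Fix $k\ge2$. Let $\theta_e=\xi_e/n$, where $\xi$ is bounded with mean $b<1$. Put*

$$c=\frac{b^2}{k-b},\qquad \phi(\xi)=(\xi+c)^2,$$

*and suppose that $\sigma^2=\mathrm{Var}\,\phi(\xi)>0$. Let $B'=\sigma D/(2n^2)$. The largest and smallest advantages are $(\pm1+o_P(1))B'$. For any affinity $a$, MinCut has advantage $(\rho(a,\phi)+o_P(1))B'$, and MaxCut has advantage $(-\rho(a,\phi)+o_P(1))B'$.*

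The proof is in Appendix C. The mean $b$ may be any negative number.

## 4 Consequences for graph partition strategies

### 4.1 Uniform mixed couplings

Suppose that each edge is present with probability $d$ and has a symmetric uniform coupling. Then $\xi$ is a multiple of $\mathrm{sign}(u)(|u|-1+d)_+$ with $u$ uniform on $[-1,1]$. Hence Theorem 1 applies, with $\nu=9/(5d)-1$. Computing moments gives

$$\rho(|\xi|,\xi^2)=\frac{1/4-d/6}{\sqrt{(1/3-d/4)(1/5-d/9)}},\qquad \rho(\mathbf 1\{\xi\ne0\},\xi^2)=\sqrt{\frac{1-d}{9/5-d}} .$$

Table 1: Limiting advantage in units of $B$, for $\beta<1/4$ and all $k$ allowed in Theorem 1. Each MaxCut has the negative of the corresponding MinCut entry.

| $d$ | best partition | MinCut, squared | MinCut, weighted | MinCut, unweighted | MinCut, inverse |
|---|---|---|---|---|---|
| 0.3 | 1 to 1.013 | 1 | 0.964 | 0.683 | 0 |
| 0.5 | 1 to 1.025 | 1 | 0.961 | 0.620 | 0 |

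At these two densities, which are those used by Xing et al. (2004), weighted MinCut attains between 93% and 97% of the optimal advantage. The table reproduces the order they observed among the minimum cuts. It also agrees with their finding that inverse weights give the best maximum cut. Their 24-node experiments include singleton potentials and lie outside our hypotheses, so the agreement is only qualitative.

### 4.2 When MaxCut wins

**Corollary 3 (MinCut–MaxCut threshold)**: *Fix $k\ge2$, $w>0$ and $0<d<1$, and give every edge of $G(n,d)$ the coupling $-w/n$. If $wd(2d-1)<k$, MinCut asymptotically attains the largest advantage and MaxCut the smallest. If $wd(2d-1)>k$, the roles are exchanged.*

**Proof.** Since $\xi$ takes two values, $\rho$ is the sign of $\phi(-w)-\phi(0)=w(w-2c)$. Substitute $c=w^2d^2/(k+wd)$. ■

In this random model the difference in error vanishes as $n$ grows. On a structured graph it can be large.

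**Proposition 4 (Exponential separation)**: *Fix $k\ge2$ and a multiple $L$ of $k$. Give every edge of the complete $L$-partite graph with equal parts the coupling $-L/(2n)$. As $n\to\infty$ through multiples of $kL$,*

$$\mathrm{Err}(\mathrm{MaxCut})\to\frac k2\log\Big(1+\frac Lk\Big)-\frac12\log(1+L),\qquad \lim\mathrm{Err}(\mathrm{MinCut})\ge\frac{L-1}{2}\log\frac98 .$$

The first error is logarithmic in $L$ and the second is linear. The three standard affinities give the same cuts on this graph. The proof is in Appendix C.

## 5 Discussion

For weak, uniformly distributed mixed couplings there is little room above weighted MinCut. For repulsive couplings on very dense graphs, the intuition favoring large cuts is correct. Such a model is a uniform repulsion plus an attraction along the missing edges, and a maximum cut keeps those edges inside clusters.

Our results have several limits. In the random models the advantage is of lower order than the error itself. With no singleton potentials the single-node marginals are exact, so we learn only about the KL error. We analyze exact cuts, although Theorem 1(b) also bounds any relaxation and rounding applied to the magnitudes. We do not give an efficient algorithm attaining (2), and we do not treat $\beta\ge1/4$ or nonzero fields.

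## A Extremal cuts

Throughout the proofs, $K$ denotes a constant independent of $n$ that may change from line to line. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

A union bound over at most $k^n$ partitions gives $D\le Kn\sqrt{m\log k}$. For the converse, fix $\lfloor m/2\rfloor$ nodes in each cluster. Insert the other nodes one at a time, each into the unfilled cluster whose fixed nodes give it the largest sum of $g_e$. More than $k/2$ clusters are available in each of the first $\lfloor n/4\rfloor$ steps, so each such step gains at least $\sqrt{m\log k}/K$ in expectation. All other contributions have nonnegative mean. Thus $D\asymp n\sqrt{m\log k}$.

For bounded $\phi$, let $H_\phi(\mathcal C)=\sum_{e\text{ inside }\mathcal C}(\phi(\xi_e)-\mathbb E\phi)$.

**Lemma 5**: *If $m/\log n\to\infty$, then $\max H_\phi=(\mathrm{sd}(\phi)+o_P(1))D$. At every MinCut for an affinity $a$, we have $H_\phi=(\rho(a,\phi)\,\mathrm{sd}(\phi)+o_P(1))D$. At every MaxCut the same holds with $-\rho$.*

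**Proof.** We use the Lindeberg method (Chatterjee, 2005). Fix a set $E$ of pairs and arbitrary offsets $u(\mathcal C)$. Let $z_e$, $e\in E$, be i.i.d., bounded and centered, with standard deviation $v$. We claim that, uniformly in $E$ and $u$,

$$\max_{\mathcal C}\Big[u(\mathcal C)+\sum_{e\in E\text{ inside}}z_e\Big]=\Psi(v)+o_P(D),\quad \Psi(v):=\mathbb E\max_{\mathcal C}\Big[u(\mathcal C)+v\sum_{e\in E\text{ inside}}g_e\Big]. \tag{3}$$

Replace the maximum by $\lambda^{-1}\log\sum_{\mathcal C}e^{\lambda[\cdots]}$ with $\lambda\le1$, at cost at most $n\log k/\lambda$. The third derivative in $z_e$ is bounded by $\lambda^2\pi_e$, where $\pi_e$ is the Gibbs probability that $e$ is inside. Shifting $z_e$ by $s$ changes $\pi_e$ by a factor of at most $e^{|s|}$.

Now replace each $z_e$ by $vg_e$ independently with probability $t$. Taylor expansion at $z_e=0$ bounds the $t$-derivative of the expectation by $K\lambda^2\sum_e\mathbb E\pi_e\le K\lambda^2nm$. For $\lambda=(\log k/m)^{1/3}$ both errors are $o(D)$. The maximum has variance $O(n^2)=o(D^2)$ by the Efron–Stein inequality. This proves (3), and with it the first assertion. Note that $\Psi$ is $D$-Lipschitz.

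Suppose $a$ is bounded. A MinCut $\mathcal C^*$ maximizes $H_a$, so for every fixed real $s$,

$$sH_\phi(\mathcal C^*)\le\max H_{a+s\phi}-\max H_a=\big(\mathrm{sd}(a+s\phi)-\mathrm{sd}(a)+o_P(1)\big)D. \tag{4}$$

Letting $s\to0$ from both sides gives the result. For MaxCut use $-a$.

Suppose $a$ has infinite variance. Condition on the pairs with $a(\xi_e)>T$ and on their values, and let $E$ consist of the other pairs. A subscript $T$ denotes conditioning on $a\le T$. Absorb the conditioned values and the mean $\mathbb E_Ta$ into the offsets. By (3) and the Lipschitz bound on $\Psi$, the argument of (4) gives, for either cut,

$$\Big|\sum_{e\in E\text{ inside }\mathcal C^*}(\phi(\xi_e)-\mathbb E_T\phi)\Big|\le\Big(\frac{|\mathrm{Cov}_T(a,\phi)|}{\mathrm{sd}_T(a)}+o_P(1)\Big)D .$$

The ratio is at most $K\,\mathbb E_Ta/\mathrm{sd}_T(a)$. This tends to zero as $T\to\infty$, because $\mathbb E_Ta^2\to\infty$ and $\mathbb E_Ta\le T_0+(\mathbb E_Ta^2\,\mathbb P_T(a>T_0))^{1/2}$ for every $T_0$.

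The remainder of $H_\phi$ is $H_{\phi'}$, where $\phi'=(\phi-\mathbb E_T\phi)\mathbf 1\{a>T\}$. The first assertion bounds it, and $\mathrm{sd}(\phi')\to0$. ■

## B Proof of Theorem 1

### B.1 Reduction to free energies

Fix $\kappa\in(2\beta,1/2)$. Let $\mathcal K$ be the convex set of symmetric zero-diagonal matrices of norm at most $\kappa$. We have $\|\theta\|\to2\beta$ in probability (Füredi and Komlós, 1981). Gaussian concentration then gives $\mathbb P(\theta\notin\mathcal K)\le e^{-n/K}$ for large $n$. Write $\chi^S=\mathbb E_{p_S}xx^t$, so that $\partial F_S/\partial\theta_e=\chi^S_e$.

**Lemma 6**: *The following hold on $\mathcal K$, for all $S$ and $\mathcal C$.*

*(i) $\log\mathbb E_{p_S}e^{h^tx}\le\frac12h^t(I/2-\theta_S)^{-1}h$. In particular $\|\chi^S\|\le K$.*

*(ii) The map $\theta_S\mapsto\chi^S$ is $K$-Lipschitz in Frobenius norm.*

*(iii) $\mathrm{Err}(\mathcal C)=F_V-G_{\mathcal C}$, so $\mathrm{Adv}(\mathcal C)=G_{\mathcal C}-\overline G$.*

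**Proof.** We use the Gaussian smoothing of Bauerschmidt and Bodineau (2019). Put $P=\theta_S+I/2$. Draw $x$ from $p_S$ tilted by $e^{h^tx}$, and then $y\sim N(x,P^{-1})$. Up to a constant, the negative log density of $y$ is

$$\tfrac12y^tPy-\sum_i\log\cosh(Py+h)_i .$$

Its Hessian is at least $P-P^2\succeq(1/4-\kappa^2)I$. The inequality of Brascamp and Lieb (1976) therefore gives $\mathrm{Var}\,u(y)\le\mathbb E[\nabla u^t(P-P^2)^{-1}\nabla u]$.

For linear $u$, this says $\mathrm{Cov}(x)+P^{-1}\preceq P^{-1}+(I-P)^{-1}$ for every $h$. Integrating twice from $h=0$ proves (i).

At $h=0$ and for symmetric $A$, conditioning on $x$ gives

$$\mathrm{Var}(x^tAx)\le\mathrm{Var}(y^tAy)\le K\,\mathbb E|Ay|^2\le K\|A\|_F^2 .$$

This bounds the Hessian of $F_S$ in the couplings and proves (ii).

By (i) and the Gibbs variational principle, $\mathrm{KL}(q_\alpha\|p_{C_\alpha})\ge\frac12\mu_\alpha^t(I/2-\theta_{C_\alpha})\mu_\alpha$. The last two terms of (1) thus total at least $\frac12\mu^t(I/2-\theta)\mu\ge0$. They vanish for $q_\alpha=p_{C_\alpha}$, which proves (iii). ■

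### B.2 The bounds on $\gamma$

Let $s_{\alpha\alpha'}=|C_\alpha\cap C'_{\alpha'}|/m$. Then

$$\mathbb E(Y_{\mathcal C}-Y_{\mathcal C'})^2=2\sum_{\ell\ge2}f_\ell k^{-\ell}\sum_{\alpha,\alpha'}(s_{\alpha\alpha'}-s_{\alpha\alpha'}^\ell).$$

The term $\ell=2$ is the increment variance of $\frac{\beta^2\sqrt\nu}{2n}\sum_{\text{inside}}g_e$, whose expected maximum is $B$. On $[0,1]$ we have $s-s^2\le s-s^\ell\le(\ell-1)(s-s^2)$. Also $f_\ell k^{2-\ell}/f_2=\frac4{\nu\ell}(\beta^2/k)^{\ell-2}$ for $\ell\ge3$. The Sudakov–Fernique inequality now gives both bounds on $\gamma$.

For the remaining claims, passing to subsequences lets us assume that $k\to\infty$ or that $k$ is fixed.

### B.3 Many clusters

Let $\zeta(z)=\tanh z-z$, so $|\zeta(z)|\le|z|^3$. Averaging over $x_i$ given the other spins shows that, for $j\ne i$,

$$\chi^S_{ij}=(\theta_S\chi^S)_{ij}+N_{ij},\qquad N_{ij}=\mathbb E_{p_S}[\zeta((\theta_Sx)_i)x_j]. \tag{5}$$

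By Cauchy–Schwarz,

$$\sum_{j\ne i}N_{ij}^2\le\|\chi^S\|\,\mathbb E_{p_S}(\theta_Sx)_i^6. \tag{6}$$

Suppose $k\to\infty$, and let $\epsilon=K\sqrt{\log k/k}$. There are at most $(ek)^m$ sets of size $m$. Hoeffding's inequality and a net of size $9^m$ show that, with probability tending to one, $\|\theta_S\|\le\epsilon$ for all of them. Always $\|\theta_S\|_F\le Km/\sqrt n$.

On the convex set defined by these two bounds, Lemma 6 and (6) give

$$\|\theta_S\chi^S-\theta_S\|_F+\|N\|_F\le K\epsilon\|\theta_S\|_F .$$

By (5), $F_S-\frac12\sum_{e\subseteq S}\theta_e^2$ is $K\epsilon m/\sqrt n$-Lipschitz there. Extend it by projecting onto the convex set. The extension is $K\epsilon/k$-Lipschitz in $g$, and its mean does not depend on $S$. With probability tending to one, its deviations are at most $K(\epsilon/k)\sqrt{m\log k}$ for all $S$. Summing over clusters gives

$$\mathrm{Adv}(\mathcal C)=\frac{\beta^2}{2n}H_{\xi^2}(\mathcal C)+o_P(B) \tag{7}$$

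uniformly in $\mathcal C$, where we used $\overline{H_{\xi^2}}=O_P(m)$. Since $\gamma\to1$, Lemma 5 gives (2), (b) and (c).

### B.4 Sign-blind rules

Let $c_e$ be the correlation across $e$ in $p_S$ after deleting the coupling $\theta_e$. Then

$$F_S=F_S|_{\theta_e=0}+\log\cosh\theta_e+\log(1+c_e\tanh\theta_e),\qquad \chi_e^S=\tanh(\theta_e+\operatorname{artanh}c_e). \tag{8}$$

Let $S$ be chosen in a sign-blind way, and put $X=F_S-\sum_{e\subseteq S}\log\cosh\theta_e$. We claim that $\mathbb E|X|\le K$.

Condition on the magnitudes and on $S$. The signs remain independent and uniform. Since $|c_e|\le|\chi_e^S|+|\theta_e|$, the sum $\sum_e\theta_e^2c_e^2$ is at most $K$ on $\mathcal K$ and at most $Kn$ elsewhere. Its expectation is therefore bounded, and this remains true when $c_e$ is computed with couplings $s\theta$, $0\le s\le1$. By (8) and Efron–Stein, the conditional variance of $X$ has bounded expectation.

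For the conditional mean, put $t_e=\tanh(s\theta_e)$. Then

$$\frac{d}{ds}X(s\theta)=\sum_e\frac{\theta_ec_e(1-t_e^2)}{1+c_et_e}.$$

Averaging a summand over the sign of $\theta_e$ leaves at most $\theta_e^2c_e^2$ in absolute value. Integrating in $s$ proves the claim.

Now fix $k$. We have $|\nabla_gG_{\mathcal C}|^2\le K$ on $\mathcal K$, and at most $Kn$ elsewhere. By the Gaussian Poincaré inequality, $\overline G$ and $\max G_{\mathcal C}$ have bounded variance. Moreover $\mathbb EG_{\mathcal C}$ does not depend on $\mathcal C$, and $\log\cosh\theta_e=\theta_e^2/2+O(n^{-2})$. Apply the claim both to the clusters of a sign-blind rule and to deterministic clusters. This gives (7) for the rule, with error $O_P(1)$, and Lemma 5 yields (b) and (c).

The claim also gives $F_V=\beta^2n/4+O_P(1)$ and, for fixed $k$, $\overline G=\beta^2n/(4k)+O_P(1)$. If $k\to\infty$, Lemma 6(ii) gives $0\le G_{\mathcal C}\le Km=o(n)$ on $\mathcal K$. The formula for $\overline{\mathrm{Err}}$ follows.

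### B.5 The optimum for fixed $k$

Let $g'=tg+\sqrt{1-t^2}\,\hat g$, where $\hat g$ is an independent copy of $g$. Primes on $\xi$ and $\theta$ refer to $g'$. We use the Gaussian covariance identity

$$\mathrm{Cov}(u(g),v(g))=\int_0^1\mathbb E\langle\nabla u(g),\nabla v(g')\rangle\,dt. \tag{9}$$

Put $Q_{S,T}(t)=\langle\nabla F_S(g),\nabla F_T(g')\rangle$.

**Lemma 7**: $\ \mathbb E\max_{S,T\subseteq V}\big|\int_0^1Q_{S,T}(t)\,dt-f(|S\cap T|/n)\big|\to0.$

**Proof.** All estimates are uniform in $S$, $T$ and $t$. Put $R=S\cap T$ and $r=|R|/n$. For $e\subseteq R$ let

$$u_e=\sqrt n\,\chi^S_e(\theta),\qquad v_e=\sqrt n\,\chi^T_e(\theta'),\qquad w_e=\dot\psi(g_e)\dot\psi(g'_e),$$

where $\dot\psi$ is the derivative of $\psi$. Then $Q=\beta^2n^{-2}\sum_ew_eu_ev_e$.

In $u$ and $v$ we may replace $\theta,\theta'$ by their Frobenius projections onto $\mathcal K$ whenever convenient. This alters polynomially bounded quantities on an exponentially rare event. After projection, Lemma 6 shows that the vectors $u,v$ are $K$-Lipschitz in $(g,\hat g)$ and have length at most $Kn$. Reversing all signs at one endpoint of $e$ shows that $u_e$ and $v_e$ are centered. Hence their fourth moments are bounded.

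*Step 1: concentration.* Let $u^M$ be $u$ with its entries clipped to $[-M,M]$. The length $|u-u^M|$ is $K$-Lipschitz and has mean at most $Kn/M$. Its maximum over the $4^n$ pairs $(S,T)$ thus has mean at most $Kn/M+K\sqrt n$. The same holds for $v$.

Choose a Lipschitz $\omega$ with $|\omega|\le\|\dot\psi\|_\infty$ and $\mathbb E|\omega-\dot\psi|(g_e)\le M^{-3}$. Define $\hat Q$ as $Q$ with $u^M,v^M,\omega$ in place of $u,v,\dot\psi$. Then $\mathbb E\max|Q-\hat Q|\le K/M+o(1)$.

By Cauchy–Schwarz, $\hat Q$ is $K_M/n$-Lipschitz, so $\mathbb E\max|\hat Q-\mathbb E\hat Q|\le K_M/\sqrt n$. Letting $n\to\infty$ and then $M\to\infty$ gives $\mathbb E\max|Q-\mathbb EQ|\to0$.

*Step 2: the mean overlap.* Let $\tau(t)=\mathbb E\xi_e\xi'_e$. It increases from 0 to 1, with $\dot\tau=\mathbb Ew_e$. Define

$$\Omega=r+2n^{-2}\sum_eu_ev_e .$$

This is the mean of $(\sum_{i\in R}x_iy_i)^2/n$ for independent $x\sim p_S$ and $y\sim p_T$ with couplings $\theta$ and $\theta'$. After projection it is $K/n$-Lipschitz, so $\mathrm{Var}\,\Omega\to0$.

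We compute its expectation by a change of measure. Let $Z=e^{F_S(\theta)}$, $Z'=e^{F_T(\theta')}$ and $\Lambda=ZZ'/\mathbb E[ZZ']$. For bounded $s$ we have $\log\mathbb Ee^{s\theta_e}=\beta^2s^2/(2n)+O(n^{-2})$. With independent uniform $x^1,\dots,x^4\in\{\pm1\}^S$, Hölder's inequality gives

$$\frac{\mathbb EZ^4}{(\mathbb EZ)^4}\le K\,\mathbb E\exp\Big\{\frac{\beta^2}{2n}\sum_{i<j}\langle x^i,x^j\rangle^2\Big\}\le K\,\mathbb Ee^{3\beta^2\langle x^1,x^2\rangle^2/n}\le\frac K{\sqrt{1-6\beta^2}},$$

and likewise for $Z'$.

For $e\subseteq R$, symmetry gives the exact form $\mathbb E\exp(\theta_ex_e+\theta'_ey_e)=Ae^{Jx_ey_e}$. Here $J=\beta^2\tau/n+O(n^{-2})$ and $A=(\mathbb E\cosh\theta_e)^2(1+O(n^{-2}))$. Jensen's inequality yields $\mathbb E[ZZ']\ge\mathbb EZ\,\mathbb EZ'/K$, so $\mathbb E\Lambda^2\le K$. Consequently $\mathbb E\Omega=\mathbb E[\Lambda\Omega]+o(1)$.

Let $\Sigma$ be a sum of $|R|$ independent uniform signs. The exact form above gives

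$$\mathbb E[\Lambda\Omega]=\frac{\mathbb E[n^{-1}\Sigma^2e^{J\Sigma^2/2}]}{\mathbb Ee^{J\Sigma^2/2}}=\frac r{1-\beta^2\tau r}+o(1). \tag{10}$$

The last equality is the central limit theorem, applied along subsequences on which $r$ and $\tau$ converge. Uniform integrability follows from $\mathbb Ee^{s\Sigma^2/(2n)}\le(1-s)^{-1/2}$ for $0\le s<1$.

*Step 3: the mean of $Q$.* By (8), $\chi_e^S=c_e+\theta_e+O(|\theta_e|((\chi_e^S)^2+\theta_e^2))$. Thus, up to errors vanishing in $L^2$,

$$u_e=\beta\xi_e+u_e^0,\qquad v_e=\beta\xi'_e+v_e^0 ,$$

where $u_e^0=\sqrt n\,c_e$ and $v_e^0$ is defined analogously. The pair $(u_e^0,v_e^0)$ is centered and independent of $(g_e,\hat g_e)$. Hence $\mathbb Eu_ev_e=\beta^2\tau+\mathbb Eu_e^0v_e^0+o(1)$, and (10) gives

$$2n^{-2}\sum_e\mathbb Eu_e^0v_e^0=\frac{\beta^4\tau^2r^3}{1-\beta^2\tau r}+o(1).$$

The same decomposition then gives

$$\mathbb EQ=\frac{\beta^4r^2}2\,\mathbb E[w_e\xi_e\xi'_e]+\frac{(\beta^2r)^3\tau^2\dot\tau}{2(1-\beta^2r\tau)}+o(1).$$

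By (9) applied to $\psi^2/2$, the first term integrates to $\nu\beta^4r^2/8$. The second integrates to $\sum_{\ell\ge3}(\beta^2r)^\ell/(2\ell)$. ■

We finish with the interpolation of Nourdin et al. (2014). Let $\Phi(z)=\lambda^{-1}\log\sum_{\mathcal C}e^{\lambda z_{\mathcal C}}$, whose second derivatives have absolute sum at most $2\lambda$. By (9),

$$\frac d{ds}\mathbb E\,\Phi\big(\sqrt s\,(G-\mathbb EG)+\sqrt{1-s}\,Y\big)=\frac12\sum_{\mathcal C,\mathcal C'}\mathbb E[\partial_{\mathcal C}\partial_{\mathcal C'}\Phi\cdot\Delta_{\mathcal C\mathcal C'}],$$

where

$$\Delta_{\mathcal C\mathcal C'}=\sum_{\alpha,\alpha'}\Big(\int_0^1Q_{C_\alpha,C'_{\alpha'}}(t)\,dt-f(|C_\alpha\cap C'_{\alpha'}|/n)\Big).$$

Lemma 7 gives $\Delta:=\mathbb E\max|\Delta_{\mathcal C\mathcal C'}|\to0$. Therefore

$$|\mathbb E\max(G-\mathbb EG)-\mathbb E\max Y|\le\inf_{\lambda>0}\Big(\lambda\Delta+\frac{n\log k}\lambda\Big)=o(\sqrt n)=o(B).$$

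Lemma 6(iii) and the variance bounds of B.4 now give (2). ■

## C Proofs of Theorem 2 and Proposition 4

We first make the classical Gaussian correction to mean field theory uniform over partitions.

**Lemma 8**: *Fix $k$, $K_0$ and $\delta\in(0,1)$. If $|\theta_e|\le K_0/n$ and $\theta\preceq(1-\delta)I$, then, uniformly in $\theta$ and $\mathcal C$,*

$$\mathrm{Err}(\mathcal C)=\tfrac12\sum_\alpha\log\det(I-\theta_{C_\alpha})-\tfrac12\log\det(I-\theta)+O(1/n).$$

**Proof.** Let $A\prec I$ be symmetric with zero diagonal. Replace uniform signs by Gaussians one at a time, using $\cosh z\le e^{z^2/2}$. This gives

$$\mathbb E_{\rm unif}\,e^{x^tAx/2+h^tx}\le\det(I-A)^{-1/2}e^{h^t(I-A)^{-1}h/2}. \tag{11}$$

Since $\operatorname{tr}A=0$, the determinant factor is at most $e^{K\|A\|_F^2}$ when $A\preceq(1-\delta^2)I$.

Consider a model with couplings $s\theta_S$, $0\le s\le1$, and a field of bounded length. Its normalizer relative to the uniform law is at least 1, so by (11) its density has bounded $L^{1+\delta}$ norm. The inequalities of Hölder and Khintchine then give, in any such model,

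$$\mathbb E|u^tx|^j\le K_j|u|^j\quad\text{for all vectors }u\text{ and all }j\ge1. \tag{12}$$

*Free energies.* Let $\chi$ be the correlation matrix for couplings $s\theta_S$ and no field. Rows of $\theta$ have length at most $K_0/\sqrt n$. By (5), (6) and (12),

$$(I-s\theta_S)\chi=I+N+N',$$

where $N$ is off-diagonal with $\|N\|_F\le K/n$, and $N'$ is diagonal. Its entries are $-\mathbb E[z_i\tanh z_i]=O(1/n)$, with $z=s\theta_Sx$.

Put $M=\theta_S(I-s\theta_S)^{-1}=\theta_S+s\theta_S^2(I-s\theta_S)^{-1}$. Both $\|M\|_F$ and $\sum_i|M_{ii}|$ are bounded. Hence $\frac d{ds}F_S(s\theta)=\frac12\operatorname{tr}(\theta_S\chi)=\frac12\operatorname{tr}M+O(1/n)$. Integration gives $F_S=-\frac12\log\det(I-\theta_S)+O(1/n)$.

*The optimal product.* Let $q$ be optimal, with mean $\mu$. Comparison with the uniform law gives $\mathrm{KL}(q\|p)\le F_V\le K$. For unit $u$, we get $u^t\mu\le\mathrm{KL}(q\|p)+\log\mathbb E_pe^{u^tx}\le K$, so $|\mu|\le K$.

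By (1), each $q_\alpha$ is $p_{C_\alpha}$ tilted by $h=\theta_{\rm cut}\mu$. Here $|h|\le K|\mu|$ and $|h_i|\le K|\mu|/\sqrt n$. For $i\in C_\alpha$, averaging over $x_i$ gives

$$((I-\theta)\mu)_i=\varepsilon_i(1),\qquad \varepsilon_i(s):=\mathbb E_{sh}\,\zeta\big(sh_i+(\theta_{C_\alpha}x)_i\big),$$

where $\mathbb E_{sh}$ refers to $p_{C_\alpha}$ tilted by $sh$. Symmetry gives $\varepsilon_i(0)=0$. By (12) and $|\dot\zeta(z)|\le z^2$,

$$|\dot\varepsilon_i(s)|=|h_i\,\mathbb E_{sh}\dot\zeta+\mathrm{Cov}_{sh}(\zeta,h^tx)|\le K|\mu|n^{-3/2}.$$

Thus $\delta|\mu|\le K|\mu|/n$, which forces $\mu=0$ for large $n$. So $q_\alpha=p_{C_\alpha}$ and $\mathrm{Err}(\mathcal C)=F_V-G_{\mathcal C}$. ■

**Proof of Theorem 2.** Let $\eta$ be the zero-diagonal matrix with entries $\xi_e-b$. With probability tending to one, $\|\eta\|\le K\sqrt n$, and then Lemma 8 applies.

For $|S|=m$, put $W=\eta_S/n$ and $u=\mathbf 1_S/\sqrt n$. Then $\theta_S=b\,uu^t+W-(b/n)I$, with $\|W\|\le K/\sqrt n$ and $\|W\|_F\le K$. The matrix determinant lemma and Taylor expansion give

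$$-\tfrac12\log\det(I-\theta_S)=\text{const}+\tfrac14\operatorname{tr}W^2+\frac{b\,u^tWu}{2(1-b/k)}+\tfrac16\operatorname{tr}W^3+O(1/n),$$

where the constant does not depend on $S$. Since $b/(1-b/k)=b+c$, the first two nonconstant terms sum to $\frac1{2n^2}\sum_{e\subseteq S}\phi(\xi_e)$ plus a constant.

For the cubic term, write $\operatorname{tr}\eta_S^3=6\sum_{i\in S}X_i$, where $X_i=\sum\eta_{ij}\eta_{jl}\eta_{li}$ runs over $j<l<i$ in $S$. Replace $X_i$ by zero if the principal submatrix of $\eta$ on the first $i-1$ nodes has norm above $K\sqrt n$. This changes nothing on the event $\|\eta\|\le K\sqrt n$.

Given that submatrix, $X_i/n$ is a zero-diagonal quadratic form in independent, bounded, centered variables. Its matrix has operator norm $O(n^{-1/2})$ and bounded Frobenius norm. The argument for (11), with Hoeffding's lemma in place of the bound on $\cosh$, bounds the conditional expectation of $e^{\pm X_i/n}$ by $e^K$. Markov's inequality and a union bound over $2^n$ sets give $\max_S|\operatorname{tr}\eta_S^3|=O_P(n^2)$.

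Finally $\overline{H_\phi}=O_P(n)$, so

$$\max_{\mathcal C}\Big|\mathrm{Adv}(\mathcal C)-\frac{H_\phi(\mathcal C)}{2n^2}\Big|=O_P(1/n).$$

Since $B'\asymp n^{-1/2}$, Lemma 5 applied to $\pm\phi$ completes the proof. ■

**Proof of Proposition 4.** The nonzero eigenvalues of $\theta$ are $1/2$, with multiplicity $L-1$, and $-(L-1)/2$. So Lemma 8 applies, and $\det(I-\theta)=(L+1)2^{-L}$.

If cluster $\alpha$ contains $n_{\alpha l}$ nodes of part $l$, the number of cut edges is a constant plus $\frac12\sum n_{\alpha l}^2$. MaxCut therefore keeps every part whole. Each of its clusters has determinant $(L/k+1)2^{-L/k}$, which gives the first limit.

MinCut splits every part evenly, so the nonzero eigenvalues of each cluster are those of $\theta$ divided by $k$. Its error tends to

$$\frac{L-1}2\log\Big[2\Big(1-\frac1{2k}\Big)^k\Big]+\frac12\log\frac{(1+\frac{L-1}{2k})^k}{1+\frac{L-1}2}.$$

The bracket is at least $9/8$ for $k\ge2$, and the last term is nonnegative by Bernoulli's inequality. ■
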